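# Mean Field Impulse Control of Standard Brownian Motion: Global Stability with Fixed Costs and Complementarity Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each member of a large population controls a standard Brownian motion in $\mathbb R^d$ by impulses. An agent pays a fixed cost per impulse, no proportional cost, and the discounted squared distance from $\theta$ times the population mean, where $0<\theta<1$. This is the menu-cost game of price setting. It is not monotone and can have several equilibria. We prove that, from any initial law with finite mean, every deterministic equilibrium and every bounded equilibrium driven by public noise converges exponentially fast to the stationary one. Within these classes the equilibrium is unique when the initial law is radially nonincreasing. The proof rests on a reflection inequality for the laws of optimally controlled processes. Deterministic equilibria always exist. Convergence can fail when $\theta=1$, and it can fail for every $\theta\in(0,1)$ once a sufficiently large drift is added.

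**Keywords:** Impulse control · Discounted criterion · Mean field games · Menu costs · Moving planes

## 1 Introduction

When each correction of a diffusing state carries a fixed charge, the controller lets the state stray and then moves it back in one step. Helmes, Stockbridge and Zhu [11] solve the basic discounted problem of this type, in which a standard Brownian motion is kept near the origin, through a linear program over measures and its dual. In the menu-cost theory of prices a whole population of firms faces this problem, and the point to be tracked moves with the population mean. The solution in [11] then describes only the stationary equilibrium. Must a population that starts elsewhere approach it? Or can the agents keep up cycles, or react forever to irrelevant public signals ("sunspots"), merely because the others do?

We answer this for driftless noise, a purely fixed intervention cost, and a target equal to $\theta$ times the mean, with $0<\theta<1$. Every bounded equilibrium converges exponentially fast (Theorem 9), and deterministic equilibria are automatically bounded (Theorem 12). A bounded equilibrium never amplifies a displacement of the stationary law, and without a displacement it is unique (Theorem 6). Section 4 proves existence and shows that convergence can fail at $\theta=1$ or under a large drift. We do not treat the proportional cost allowed in [11], nor do we prove uniqueness after a small displacement.

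The closest earlier work is that of Alvarez, Lippi and Souganidis [2]. They cast the one-dimensional model, with additional free adjustments, as a mean field game. Their existence and uniqueness results concern its linearization at the stationary equilibrium. That complementarity can produce multiple equilibria and synchronized adjustment goes back to Ball and Romer [3,4]. Impulse games are also studied under monotonicity in [7] and in stationary form in [5,12]. Convergence results for non-monotone games [9,10,13] concern control of the drift. Here the coupling has the wrong sign for the monotonicity argument of [14], and the fixed cost destroys convexity. We know of no earlier global convergence theorem for the nonlinear model.

Our starting point is the remark in [11] that an impulse across the origin can be replaced by its mirror image. We apply this to arbitrary hyperplanes and whole trajectories, in the spirit of moving planes [16] and polarization [8]. Rearrangement has been used to identify optimal policies in remote estimation [15]. Here reflection constrains all equilibria of a game.

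The probability space is a product $\Omega^0\times\Omega^1$. The first factor carries an arbitrary public filtration $\{\mathcal G_t\}$ satisfying the usual conditions. The second carries three independent objects: an initial position $Z_0$ with law $\nu$ and $\mathbb E|Z_0|<\infty$, a uniform variable for private randomization, and a standard Brownian motion $W$ in $\mathbb R^d$. Let $\{\mathcal F_t\}$ be the usual augmentation of the filtration generated by $\mathcal G_t$, the two variables and $W$. Write $\mathbb E_S$ and $\mathbb P_S$ for conditioning on $\mathcal F_S$. Put $B(t)=bt+W(t)$; the main results have $b=0$.

A policy $(\tau,Z)$ consists of stopping times $0=\tau_0\le\tau_1\le\cdots$ tending to infinity and $\mathcal F_{\tau_k}$-measurable destinations $Z_k$. The controlled process satisfies $X(0-)=Z_0$ and
$$X(t)=Z_k+B(t)-B(\tau_k),\qquad \tau_k\le t<\tau_{k+1}.$$
We call $[\tau_k,\tau_{k+1})$ the $k$th *cycle*. A *target* is a $\{\mathcal G_t\}$-progressive process $a$. Given $\alpha,k_1>0$, the cost is
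$$J(\tau,Z;a)=\mathbb E\Big[\int_0^\infty e^{-\alpha t}|X(t)-a(t)|^2\,dt+k_1\sum_{k\ge1}e^{-\alpha\tau_k}\Big].\tag{1}$$
Let $\mu_t$ be the conditional law of $X(t)$ given $\mathcal G_\infty$, and let $m(t)$ be its mean. An *equilibrium* is a target $a$, together with an optimal policy of finite cost, such that almost surely $a(t)=\theta m(t)$ for almost every $t$. It is *deterministic* if $\{\mathcal G_t\}$ is trivial. We assume $0<\theta<1$ except in Proposition 15(ii).

**Condition 1.** *The target is bounded: $|a|\le R$ for some constant $R$.* An equilibrium with this property is called *bounded*.

Three standard observations will be used freely. First, policies can be pasted at stopping times, so dynamic programming applies. Let $J_S(\xi)$ be the essential infimum of the conditional cost from time $S$, discounted to $S$, when $X(S-)=\xi$. The remaining cost of an optimal policy equals $J_S(X(S-))$, and after any impulse at $S$ it equals $J_S(X(S))$. Secondly, an optimal policy never makes two impulses at once. Thirdly, fixing the public outcome $\omega^0$ turns a policy into a policy for the private filtration, for almost every $\omega^0$. Then $\mu_t$ is the law of $X(t)$ on $\Omega^1$, and we write $\mathbb E^1$ for expectation there.

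Positive constants $C,c,\gamma$ may change from line to line.

## 2 Tracking Problem and Stationary Solution

### 2.1 Estimates for a Given Target

The drift is arbitrary in this subsection. Suppose that, for a constant $\bar a$ and all stopping times $S$,
$$\mathbb E_S\int_S^\infty e^{-\alpha(t-S)}|a(t)|^2dt\le\bar a.\tag{2}$$
Then there is a constant $\bar V$ such that
$$J_S(\xi)\le\bar V,\qquad J_S(\xi)\le k_1+J_S(\xi'),\qquad \big|J_S(\xi)^{1/2}-J_S(\xi')^{1/2}\big|\le|\xi-\xi'|/\sqrt\alpha.\tag{3}$$
For the first bound, make a single impulse to the origin. For the last, use the same times and destinations from both positions and apply Minkowski's inequality. The first bound also shows that an optimal policy makes at most $C$ impulses on average in any unit interval.

On the $k$th cycle put $\beta(t)=B(t)-B(\tau_k)$. For $k\ge1$ define the cycle average
$$\langle u\rangle_k=\mathbb E_{\tau_k}\int_{\tau_k}^{\tau_{k+1}}e^{-\alpha t}u(t)\,dt\Big/\mathbb E_{\tau_k}\int_{\tau_k}^{\tau_{k+1}}e^{-\alpha t}dt .$$

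**Lemma 2.** *Assume (2).*

*(i) Under an optimal policy, $\mathbb P_S(\text{no impulse in }(S,S+t])\le Ce^{-\gamma t}$, with constants depending only on $d,\alpha,k_1,b,\bar a$.*

*(ii) For any policy of finite cost, the conditional running cost of the $k$th cycle is, as a function of $Z_k$, a constant plus a multiple of $|Z_k-\langle a\rangle_k+\langle\beta\rangle_k|^2$. Moreover $|\langle\beta\rangle_k|\le C_0=C_0(d,\alpha,b)$. Hence an optimal policy has $|Z_k|\le\langle|a|\rangle_k+C_0$.*

*Proof.* (i) Let $p$ be the conditional probability of no impulse in $(S,S+1]$. Since $|x+y|^2\ge|x|^2/2-|y|^2$,
$$e^{\alpha}\bar V\ge \tfrac12p\,|X(S)|^2-\mathbb E_S\int_S^{S+1}|B(t)-B(S)-a(t)|^2dt .$$
Thus $p\le1/2$ when $|X(S)|\ge R_1$, for a constant $R_1$. Also $p_0:=\inf_x\mathbb P(|x+B(1)|\ge R_1)>0$. So an impulse occurs within two time units with conditional probability at least $p_0/2$. Now iterate.

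(ii) Changing $Z_k$ alone affects only the $k$th cycle, and completing the square gives the first claim. Itô's formula for $e^{-\alpha t}|\beta(t)|^2$ gives $\alpha\langle|\beta|^2\rangle_k\le d+2|b|\langle|\beta|^2\rangle_k^{1/2}$, which yields $C_0$. □

**Lemma 3.** *Under Condition 1 there is a bounded $\{\mathcal G_t\}$-adapted field $V_t(x)$, càdlàg in $t$ and uniformly Lipschitz in $x$, such that $J_S(\xi)=V_S(\xi)$. Furthermore, $V_S(\xi)$ remains a lower bound for the conditional cost of every policy when $W$ is replaced by $W'=\int O\,dW$, with $O$ predictable and orthogonal.*

*Proof.* Let $S\le S'\le S+h$ with $h\le1$. Waiting until $S'$ shows that
$$J_S(\xi)\le\mathbb E_S\Big[\int_S^{S'}e^{-\alpha(t-S)}|\xi+B(t)-B(S)-a(t)|^2dt+e^{-\alpha(S'-S)}J_{S'}(\xi+B(S')-B(S))\Big].\tag{4}$$
Conversely, every policy costs at least $e^{-\alpha h}\mathbb E_SJ_{S'}(\xi+B(S')-B(S))$. Indeed, the second inequality in (3) covers the event that an impulse occurs in $[S,S')$. Since $J$ is Lipschitz by (3),
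$$|J_S(x)-\mathbb E_SJ_{S'}(x)|\le C(1+|x|^2)\sqrt h.\tag{5}$$

For deterministic $t$, the variable $J_t(x)$ is $\mathcal G_t$-measurable. This is because the private history up to $t$ is independent of $\mathcal G_\infty$ and of the later increments of $W$, and so can be frozen. For $(j-1)2^{-n}\le t<j2^{-n}$ let $V^n_t(x)$ be a càdlàg version of $\mathbb E[J_{j2^{-n}}(x)\mid\mathcal G_t]$. Optional sampling and (5) give
$$|V^n_S(x)-J_S(x)|\le C(1+|x|^2)2^{-n/2}.$$
So $V^n(x)$ converges uniformly in $t$. Take the limit for rational $x$ and extend by Lipschitz continuity.

Finally, $W$ and $W'$ are both Brownian motions for $\{\mathcal F_t\vee\mathcal G_\infty\}$. At deterministic times the right side of (4) is therefore unchanged when $B$ is replaced by $B'(t)=bt+W'(t)$. Hence, for each $y$,
$$e^{-\alpha t}V_t(y+B'(t))+\int_0^te^{-\alpha r}|y+B'(r)-a(r)|^2dr$$
is a submartingale. Apply optional sampling on each cycle, use $V_t(x)\le k_1+V_t(x')$ at each impulse, and sum. □

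### 2.2 Duality and the Stationary Solution

Let $b=0$ and $a=0$, and write $A$ for one half of the Laplacian. The solution of this problem is known; see [11] for $d=1$ and [1] for general $d$. We record the form that we need.

The series
$$p(u)=\sum_{n\ge0}\frac{(\alpha u)^n}{\prod_{j=1}^nj(2j+d-2)}$$
gives the radial solution $p(|x|^2)$ of $Af=\alpha f$. The function $u-(p(u)-1)/p'(u)$ increases strictly from $0$ to $\infty$, so it equals $\alpha k_1$ at a unique point $u=y_*^2$, with $y_*>0$. Set
$$g(u)=\frac u\alpha+\frac d{\alpha^2}-\frac{p(u)}{\alpha p'(y_*^2)},\qquad V_*(x)=g(|x|^2\wedge y_*^2).$$
Then $g''<0$, $g'(y_*^2)=0$ and $g(y_*^2)-g(0)=k_1$.

**Proposition 4.** *For $a=0$ the value is $V_*$. The unique optimal policy jumps to $0$ whenever $|X|\ge y_*$. The conditional cost of any policy from $(S,\xi)$, when finite, exceeds $V_*(\xi)$ by*
$$\mathbb E_S\Big[\int_S^\infty e^{-\alpha(t-S)}\big(|X|^2-\alpha V_*(X)\big)I_{\{|X|\ge y_*\}}dt+\sum_ke^{-\alpha(\tau_k-S)}\big(k_1+V_*(Z_k)-V_*(X(\tau_k-))\big)\Big].\tag{6}$$
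*Here $|x|^2-\alpha V_*(x)\ge c$ for $|x|\ge y_*$, and*
$$k_1+V_*(z)-V_*(y)\ge c\big[(|z|\wedge y_*)^2+((y_*-|y|)^+)^2\big].\tag{7}$$

*Proof.* The function $V_*$ is bounded with Lipschitz gradient, and $\alpha V_*-AV_*=|x|^2$ for $|x|<y_*$. Dynkin's formula gives (6). Outside the ball, $|x|^2-\alpha V_*(x)\ge-2y_*^2g''(y_*^2)>0$. Inequality (7) follows from the strong concavity of $g$ on $[0,y_*^2]$. Thus (6) is nonnegative, and it vanishes only for the stated policy. □

Let $X^*$ be the optimally controlled process. Its invariant law $\mu_*$ has density proportional to the Green function of the ball $\{|x|<y_*\}$ with pole at $0$. By [6],
$$\sup_x|\mathbb E_xf(X^*(t))-\mu_*(f)|\le C\|f\|_\infty e^{-\gamma t}.\tag{8}$$
Since $\mu_*$ has mean zero, it gives a stationary equilibrium.

## 3 Bounded Equilibria and Reflection of Measures

Let $b=0$ throughout this section, except in Lemma 11. For a unit vector $e$ and $\ell\in\mathbb R$ put
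$$H=\{x\cdot e=\ell\},\qquad H^\pm=\{\pm(x\cdot e-\ell)>0\},\qquad w(x)=(x\cdot e-\ell)^+ .$$
Let $\sigma=\sigma_{e,\ell}$ be reflection in $H$. We measure the excess of a law $\mu$ over its mirror image $\sigma\mu$ on $H^+$ by
$$\Delta(\mu;e,\ell)=\sup_{0\le f\le w}\int(f-f\circ\sigma)\,d\mu=\int w\,d(\mu-\sigma\mu)^+ .$$
The choice $f=w$ gives
$$\int x\cdot e\;\mu(dx)\le\ell+\Delta(\mu;e,\ell).\tag{9}$$

### 3.1 Reflection and Partial Solution

The next result is the central one. It says that the excess decays across any hyperplane that the target never reaches.

**Proposition 5.** *Assume Condition 1 and fix an optimal policy. Let $T$ be a finite integer-valued $\{\mathcal G_t\}$-stopping time such that, almost surely, $a(t)\cdot e<\ell$ for almost every $t\ge T$. Put $\Delta_t=\Delta(\mu_t;e,\ell)$. Then $\Delta_t$ is almost surely nonincreasing on $[T,\infty)$, and*
$$\mathbb E[\Delta_{T+j}\mid\mathcal G_T]\le Ce^{-\gamma j}\Delta_T,\qquad j=1,2,\dots,$$
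*where $C,\gamma$ depend only on $d,\alpha,k_1,R$. If $T=0$, then also $\Delta_0\le\Delta(\nu;e,\ell)$.*

*Proof.* The destinations are bounded by Lemma 2(ii), so each $\mu_t$ has a first moment.

*Step 1: location of the impulses.* Define
$$D_t=\{x\in H^-:V_t(x)<V_t(\sigma x)\}.$$
Let $S\ge T$ be a stopping time. On $\{X(S)\in H^+\}$ let $\zeta>S$ be the time of the next impulse or the next visit to $H$, whichever comes first. Consider the process equal to $\sigma X$ on $[S,\zeta)$ and to $X$ afterwards. It has the same impulse times after $S$, and it is driven by a Brownian motion $W'$ as in Lemma 3. Its running cost is strictly smaller, because
$$|\sigma x-a|^2=|x-a|^2-4(x\cdot e-\ell)(\ell-a\cdot e).$$
Hence $V_S(\sigma X(S))<V_S(X(S))$ on that event. By the optional section theorem, almost surely
$$X(t)\in H^+\ \Longrightarrow\ \sigma X(t)\in D_t\qquad\text{for all }t\ge T.\tag{10}$$
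At an impulse, $V_{\tau_k}(X(\tau_k-))=k_1+V_{\tau_k}(Z_k)$. By (3), $X(\tau_k-)$ maximizes $V_{\tau_k}$ and $Z_k$ minimizes it. Together with (10), this gives
$$X(\tau_k-)\notin D_{\tau_k}\quad\text{and}\quad Z_k\notin H^+\qquad\text{whenever }k\ge1,\ T\le\tau_k<\infty.\tag{11}$$

In the next two steps fix $\omega^0$, times $T\le s<t$, and a function $0\le f\le w$. The sets $D_r$ are now nonrandom. Put $s_k=\tau_k\vee s$ and consider the disjoint events
$$N^\pm=\{\text{no impulse in }(s,t],\ X\in H^\pm\text{ on }[s,t]\},$$
$$E_k=\{\tau_k\le t<\tau_{k+1},\ X\text{ visits }H\text{ in }[s_k,t]\},\qquad k\ge0.$$
By (11), $\{X(t)\in H^+\}\subset N^+\cup\bigcup_kE_k$.

*Step 2: paths that meet $H$.* We claim that
$$\mathbb E^1[f(X(t));E_k]\le\mathbb E^1[f(\sigma X(t));E_k].\tag{12}$$
Work on the event $\{s_k\le t,\ s_k<\tau_{k+1}\}$, which is known at time $s_k$. Let $Y(r)=X(s_k)+W(r)-W(s_k)$ be the uncontrolled continuation, and let $\lambda$ be its last visit to $H$ in $[s_k,t]$. Put
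$$\Psi(Y)=f(Y(t))\,I\{\sigma Y(r)\in D_r\text{ for all }r\in(\lambda,t]\},$$
with $\Psi=0$ if there is no visit.

By (10), the left side of (12) is at most $\mathbb E^1[\Psi(Y);\tau_{k+1}>\lambda]$. Now suppose that $\Psi(\sigma Y)>0$ and $\tau_{k+1}>\lambda$. Then $Y(r)\in D_r$ on $(\lambda,t]$, so (11) forbids an impulse there. Hence $E_k$ occurs and $\Psi(\sigma Y)=f(\sigma X(t))$. It therefore suffices to show that
$$\mathbb E^1[\Psi(Y);\tau_{k+1}>\lambda]=\mathbb E^1[\Psi(\sigma Y);\tau_{k+1}>\lambda].\tag{13}$$

For $q\in2^{-n}\mathbb Z$ let $\lambda_q$ be the first visit of $Y$ to $H$ at or after $q\vee s_k$. Reflecting $Y$ after the stopping time $\lambda_q$ preserves its conditional law and its visits to $H$. So $\Psi(Y)$ and $\Psi(\sigma Y)$ have the same integral over
$$\{\tau_{k+1}>\lambda_q,\ q\le\lambda<q+2^{-n}\}.$$
Sum over $q$ and let $n\to\infty$. The relevant $\lambda_q$ tends to $\lambda$. The event $\{\tau_{k+1}=\lambda<t\}$ is null, since a Brownian motion lying on $H$ at a stopping time returns to $H$ immediately. Dominated convergence gives (13).

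*Step 3: paths that avoid $H$.* On $H^+$ write $(\mu_s-\sigma\mu_s)^+=\chi\mu_s$ with $0\le\chi\le1$, and put $\eta=(1-\chi)\mu_s|_{H^+}$. Then $\sigma\eta\le\mu_s$. Let $P(x)$ be the expectation of $f$ at time $t$ over those Brownian paths from $(s,x)$ that lie in $\sigma D_r$ at every time $r\in[s,t]$.

By symmetry, $P(x)$ is also the expectation of $f\circ\sigma$ over the paths from $(s,\sigma x)$ that stay in $D_r$. By (11), an agent on such a path makes no impulse. Using (10) for the first inequality, we obtain
$$\mathbb E^1[(1-\chi)(X(s))f(X(t));N^+]\le\int P\,d\eta\le\mathbb E^1[f(\sigma X(t));N^-].$$
Add (12) over $k$ and take the supremum over $f$. This yields
$$\Delta_t\le\mathbb E^1[\chi(X(s))\,w(X(t));N^+].\tag{14}$$
The distance to $H$ of a Brownian motion stopped at $H$ is a martingale. So the right side is at most $\int\chi w\,d\mu_s=\Delta_s$, which proves monotonicity.

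If $T=0$, put $f_0=fI_{\sigma D_0}$. Then (10) and (11) give $\mu_0(f)\le\nu(f_0)$ and $\mu_0(f\circ\sigma)\ge\nu(f_0\circ\sigma)$. Hence $\Delta_0\le\Delta(\nu;e,\ell)$.

*Step 4: decay.* Take $s=T$ and $t=T+j$, and let $N_1^+$ be the event $N^+$ for $j=1$. Lemma 2(i) and the Cauchy–Schwarz inequality give
$$\mathbb E_{T+1}[w(X(T+j));N^+]\le Ce^{-\gamma j}\big(w(X(T+1))+\sqrt j\big)I_{N_1^+}.$$
Both $\mathbb E_T[w(X(T+1));N^+_1]$ and $\mathbb P_T(N_1^+)$ are at most $w(X(T))$. The density $\chi$ can be chosen jointly measurable, so that $\chi(X(T))$ is $\mathcal F_T$-measurable. Condition (14) on $\mathcal G_T$ and decrease $\gamma$ to finish the proof. □

Say that $\nu$ is *centred in* $K$ if it is a mixture of uniform laws on balls whose centres lie in $K$. Radius zero is allowed. Every radially nonincreasing law, including $\mu_*$, is centred in $\{0\}$.

**Theorem 6.** *Every bounded equilibrium satisfies $|m(t)|\le\mathbb E|Z_0|/(1-\theta)$ for all $t$, almost surely. If $\nu$ is centred in a compact convex set $K\ni0$, then $m(t)\in K$ for all $t$. In particular:*

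*(i) if $\nu$ is radially nonincreasing, the only bounded equilibrium is $a=0$ with the policy of Proposition 4;*

*(ii) if $\nu$ is the translate of $\mu_*$ by $x_0$, then $m$ stays on the segment from $0$ to $x_0$.*

*Proof.* Let $M$ be the essential supremum of $|m|$. For $\ell>\theta M$, Proposition 5 and (9) give
$$m(t)\cdot e\le\ell+\Delta(\nu;e,\ell)\le\ell+\mathbb E|Z_0| .$$
So $M\le\theta M+\mathbb E|Z_0|$, and the first claim follows.

Now fix $e$, let $h=\max_{x\in K}x\cdot e\ge0$, and let $M_e$ be the essential supremum of $m\cdot e$. If a ball has its centre outside $H^+$, then $\sigma$ maps its part in $H^+$ into the ball. Hence $\Delta(\nu;e,\ell)=0$ for $\ell\ge h$. It follows that $m(t)\cdot e\le\max(h,\theta M_e)$ for all $t$, and this forces $M_e\le h$. Let $e$ range over a countable dense set. Statement (i) then follows from Proposition 4. □

### 3.2 Full Solution

For a general initial law we move a pair of parallel hyperplanes towards the origin in stages. To obtain an exponential rate, the excess at the start of each stage must be comparable to the distance between the hyperplanes. The following lemma provides this. Put $\Lambda(\ell)=\Delta(\mu;e,\ell)+\Delta(\mu;-e,\ell)$.

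**Lemma 7.** *For every probability law $\mu$ with a first moment and all $\ell,r\ge0$,*
$$\Lambda(\ell)\le8r+\Lambda(\ell+2r)+2\Lambda(r).$$

*Proof.* Let $0\le f\le w$ and $G=w-f$. For any function $F$ write $\tilde F(x)=F(x-4re)$. Then
$$\mu(f-f\circ\sigma_{e,\ell})=\mu(w-\tilde w)+\mu(\tilde f-f\circ\sigma_{e,\ell})+\mu(\tilde G-G).$$
The first term is at most $4r$. The second is at most $\Delta(\mu;e,\ell+2r)$, because
$$0\le\tilde f\le(x\cdot e-\ell-2r)^+,\qquad \tilde f\circ\sigma_{e,\ell+2r}=f\circ\sigma_{e,\ell}.$$
For the third, put $G_1=\tilde G\circ\sigma_{e,r}$. Then
$$0\le\tilde G\le(x\cdot e-r)^+,\qquad0\le G_1\le(-x\cdot e-r)^+,\qquad G_1\circ\sigma_{-e,r}=G .$$
Hence $\mu(\tilde G-G_1)+\mu(G_1-G)\le\Lambda(r)$. Add the corresponding bound for $-e$. □

Set $\varepsilon=(1-\theta)/3$, $\rho_0=1+\mathbb E|Z_0|/(1-\theta)$ and $\rho_n=(1-\varepsilon)^n\rho_0$. By Theorem 6 we may take $R=\rho_0$.

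**Proposition 8.** *In a bounded equilibrium there are $\{\mathcal G_t\}$-stopping times $S_n$ such that $|m(t)|\le\sqrt d\,\rho_n$ for $t\ge S_n$, and $\mathbb P(S_n>t)\le C^{n+1}e^{-\gamma t}$. The constants depend only on $d,\alpha,k_1,\theta,\mathbb E|Z_0|$.*

*Proof.* Fix a coordinate vector $e$, write $\Lambda_t$ for the function $\Lambda$ of $\mu_t$, and let $L=4/\varepsilon$. We construct integer-valued stopping times $T_n$ such that
$$|m(t)\cdot e|\le\rho_n\quad(t\ge T_n),\qquad \Lambda_{T_n}(\ell)\le20\rho_n\quad(\theta\rho_n<\ell\le L\rho_n).\tag{15}$$
For $T_0=0$ this follows from Theorem 6 and the last statement of Proposition 5.

Assume (15). Proposition 5 then applies from $T_n$ to $(\pm e,\ell)$ for every $\ell>\theta\rho_n$. Put $\ell_n=(\theta+\varepsilon)\rho_n$ and
$$I_t=\Lambda_t(\ell_n)+\frac1{\rho_n}\int_{\rho_n}^{L\rho_n}\Lambda_t(\ell)\,d\ell .$$
Then $\mathbb E[I_{T_n+j}\mid\mathcal G_{T_n}]\le20LCe^{-\gamma j}\rho_n$. Let $T_{n+1}$ be the first integer $t>T_n$ with $I_t\le\varepsilon\rho_n$. By Markov's inequality,
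$$\mathbb P(T_{n+1}-T_n>j\mid\mathcal G_{T_n})\le Ce^{-\gamma j},\tag{16}$$
with constants independent of $n$.

For $t\ge T_{n+1}$, inequality (9) and monotonicity give
$$|m(t)\cdot e|\le\ell_n+\varepsilon\rho_n=\rho_{n+1}.$$
Next let $0\le\ell\le L\rho_{n+1}=(L-4)\rho_n$. Average Lemma 7 over $r\in[\rho_n,2\rho_n]$ to obtain
$$\Lambda_{T_{n+1}}(\ell)\le12\rho_n+\frac2{\rho_n}\int_{\rho_n}^{L\rho_n}\Lambda_{T_{n+1}}(\ell')\,d\ell'\le13\rho_n\le20\rho_{n+1}.$$
This completes the induction.

By (16), $\mathbb Ee^{\gamma T_n/2}\le C^n$. Let $S_n$ be the largest of the $T_n$ over the $d$ coordinate vectors. □

The dual identity (6) now turns convergence of the mean into convergence of the whole law. Let $\|\cdot\|_{BL}$ denote the bounded Lipschitz norm on measures.

**Theorem 9.** *Let $b=0$ and $0<\theta<1$. There are $C,\gamma>0$, depending only on $d,\alpha,k_1,\theta$ and $\mathbb E|Z_0|$, such that every bounded equilibrium, for every public filtration, satisfies*
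$$\mathbb E\sup_{r\ge t}|m(r)|+\mathbb E\|\mu_t-\mu_*\|_{BL}\le Ce^{-\gamma t},\qquad t\ge0 .$$

*Proof.* Put $s=t/2$ and apply Proposition 8 with $n=\lfloor cs\rfloor$ for a small $c>0$. This gives an event $\Gamma\in\mathcal G_s$ with $\mathbb P(\Gamma^c)\le Ce^{-\gamma t}$, on which $|m(r)|\le\rho:=Ce^{-\gamma t}$ for all $r\ge s$. Since $|m|\le\rho_0$ always, the first term is bounded as claimed. For the second we may assume $\rho\le1$.

*Test functions.* Let $f\in C^3$ have compact support in $\{0<|x|<y_*\}$, and put $\varphi(r,x)=\mathbb E_xf(X^*(r))$. Then $\varphi(r,x)=\varphi(r,0)$ for $|x|\ge y_*$, and
$$\varphi(r,x)=f(x)+\mathbb E_x\int_0^rAf(X^*(u))\,du .$$
So $\varphi$ is Lipschitz in $r$.

It is also Lipschitz in $x$. Drive the processes from $x$ and $x'$ by the same Brownian motion until their respective exit times $\zeta,\zeta'$ from the ball. Then let each follow the same path from $0$. The expected exit time from $y$ is $(y_*^2-|y|^2)/d$, so $\mathbb E|\zeta-\zeta'|\le C|x-x'|$. The two integrals therefore differ in mean by at most $C\|f\|_{C^3}|x-x'|$. Both Lipschitz constants are thus at most $C\|f\|_{C^3}$, uniformly in $r$.

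*Small slack.* Work on $\Gamma$ and let $S\ge s$ be a stopping time. Changing the target from $a$ to $0$ changes the square root of any remaining cost by at most $\rho/\sqrt\alpha$. Hence the quantity (6) is at most $C\rho$ for the equilibrium policy. This has two consequences.

First, take $S$ to be an impulse time. By (7), the jump of $\varphi(t-r,X(r))$ at each impulse in $(s,t]$ is at most $C\|f\|_{C^3}\sqrt\rho$.

Secondly, let $S$ be a time at which $|X(S)|\ge y_*$, and put $h=\rho^{1/3}$. The half-space $\{x:(x-X(S))\cdot X(S)\ge0\}$ misses the open ball. By the arcsine law, the uncontrolled continuation spends less than $h^2$ of the next $h$ time units in this half-space with probability at most $C\sqrt h$. By (6), the probability that $X$ spends $h^2$ of them outside the ball is at most $C\rho/h^2$. Therefore
$$\mathbb P_S(\text{no impulse in }(S,S+h])\le C\rho^{1/6}.\tag{17}$$

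*Summing over cycles.* Within each cycle, $\varphi(t-r,X(r))$ is a martingale for $\{\mathcal F_r\vee\mathcal G_\infty\}$ until $|X|\ge y_*$. By (17) and the Lipschitz bounds, its change over the rest of the cycle has conditional mean modulus at most $C\|f\|_{C^3}\rho^{1/6}$. The expected number of cycles meeting $[s,t]$ is at most $C(1+t)$. Hence
$$\mathbb E\big[|\mu_t(f)-\mu_s(\varphi(t-s,\cdot))|;\Gamma\big]\le C\|f\|_{C^3}(1+t)\rho^{1/6}.$$
With (8), this gives $\mathbb E|\mu_t(f)-\mu_*(f)|\le C\|f\|_{C^3}e^{-\gamma t}$.

Finally, for small $\delta$ choose $O(\delta^{-d})$ nonnegative test functions $f_i$ of the above kind, with supports of diameter at most $\delta$ and $\|f_i\|_{C^3}\le C\delta^{-3}$. Choose them so that $\sum f_i\le1$, with equality on $\{2\delta\le|x|\le y_*-2\delta\}$. Since $\mu_*(1-\sum f_i)\le C\delta$,
$$\|\mu_t-\mu_*\|_{BL}\le C\delta+C\sum_i|\mu_t(f_i)-\mu_*(f_i)| .$$
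The expectation of the right side is at most $C\delta+C\delta^{-d-3}e^{-\gamma t}$. Take $\delta$ proportional to $e^{-\gamma t/(d+4)}$. □

**Remark 10.** Suppose $\nu$ is the translate of $\mu_*$ by $x_0$, with $0<|x_0|\le1$. Theorem 6, and Lemma 7 with $r=|x_0|$, allow the induction (15) to start from $\rho_0=|x_0|$. Every bounded equilibrium then obeys
$$\mathbb E\sup_{r\ge t}|m(r)|\le C|x_0|e^{-\gamma t},$$
with constants independent of $x_0$. Thus a small shock has no bounded equilibrium response that a perturbation analysis would miss for being too large.

### 3.3 Solution for General Deterministic Equilibria

Without public noise, Condition 1 can be dropped. The next lemma allows a drift because it is used again in Section 4.

**Lemma 11.** *Let $b$ be arbitrary and $\{\mathcal G_t\}$ trivial. Suppose that $a$ satisfies (2), and that an optimal policy has $|a|\le\theta|m|$ almost everywhere. Then $|m|\le R_0$ almost everywhere, where $R_0$ depends only on $d,\alpha,k_1,b,\theta,\bar a$ and $\mathbb E|Z_0|$.*

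*Proof.* Decompose according to the time since the last impulse. Lemma 2(i) and the Cauchy–Schwarz inequality give $\sup_t\mathbb E|\beta(t)|\le C$. Define the positive operator
$$\Pi u(t)=\mathbb E\sum_{k\ge1}I_{\{\tau_k\le t<\tau_{k+1}\}}\langle u\rangle_k .$$
It satisfies $\Pi1\le1$ and $\int e^{-\alpha t}\Pi u\,dt\le\int e^{-\alpha t}u\,dt$ for $u\ge0$. By Lemma 2(ii), $|m|\le\theta\Pi|m|+C_1$ for a constant $C_1$.

Put $R_0=C_1/(1-\theta)$ and $u=(|m|-R_0)^+$. Then $u\le\theta\Pi u$. The integral $\int e^{-\alpha t}u\,dt$ is finite, by (2) and the finiteness of the cost. It is at most $\theta$ times itself, so it vanishes. □

**Theorem 12.** *Let $b=0$ and $0<\theta<1$. Every deterministic equilibrium is bounded. Consequently it satisfies Theorem 6 and*
$$|m(t)|+\|\mu_t-\mu_*\|_{BL}\le Ce^{-\gamma t}.$$

*Proof.* Fix $s$, and let $\|\cdot\|$ be the norm of $L^2(e^{-\alpha(t-s)}dt\otimes\mathbb P)$ on $[s,\infty)$. Let $\hat\beta(t)$ be the increment of $W$ since $s$ or since the last impulse, whichever is later. The increments over different cycles are orthogonal, so $\mathbb E|\hat\beta(t)|^2\le d(t-s)$ and $\|\hat\beta\|\le\sqrt d/\alpha$.

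Add one impulse at $s$, from $X(s)$ to $\theta X(s)$, and multiply all later destinations by $\theta$. The resulting process $X'$ satisfies
$$X'-a=\theta(X-m)+(1-\theta)\hat\beta .$$
Optimality gives $\|X-a\|^2\le k_1+\|X'-a\|^2$. Since also
$$\|X-a\|^2=\|X-m\|^2+(1-\theta)^2\|m\|^2,$$
we obtain $\|X-a\|\le\sqrt{k_1}/(1-\theta)+\sqrt d/\alpha$. Hence $\|m\|$ is bounded uniformly in $s$, so (2) holds and Lemma 11 applies. □

## 4 Existence and Necessity of the Hypotheses

The game has a potential, in the sense familiar from [14]. For a deterministic target $a$ and a policy $\pi$, put
$$\Phi(a,\pi)=J(\pi;a)+\frac{1-\theta}\theta\int_0^\infty e^{-\alpha t}|a|^2dt .$$
The terms that involve $a$ add up to $\int e^{-\alpha t}(|a|^2/\theta-2a\cdot m)\,dt$. Let $\Phi_s$ be the part of $\Phi$ incurred from time $s$ on, discounted to $s$.

**Theorem 13.** *For every $b$, every $\theta\in(0,1)$ and every $\nu$ with finite mean, a bounded deterministic equilibrium exists. More precisely, for all large $R$ the minimum of $\Phi$ over $|a|\le R$ and all policies is attained, and every minimizer is an equilibrium.*

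*Proof.* Fix $a$ with $|a|\le R$. By Lemma 2(ii), projecting the destinations onto the ball of radius $R'=R+C_0$ does not increase the cost. By (5), $V$ is continuous, and hence so is $v(t)=\min_{|z|\le R'}V_t(z)$. Dynamic programming identifies $V$ as the value of the optimal stopping problem with the given running cost and the bounded continuous terminal cost $k_1+v$. The first time at which $V=k_1+v$ is optimal for that problem. Jump at that time to a measurably chosen minimizer, and repeat. Since $V$ is bounded, the impulse times tend to infinity and the resulting policy is optimal.

Take a minimizing sequence $(a_n,\pi_n)$, with $\pi_n$ constructed in this way, and let $m_n$ be the means. Then
$$|m_n(t)|\le\mathbb E|Z_0|+R'+|b|t+\sqrt{dt}.$$
Let $\bar n$ bound the expected number of impulses in $[0,t]$. Summing the jump sizes shows that the variation of $m_n$ on $[0,t]$ is at most
$$\mathbb E|Z_0|+2R'\bar n+2|b|t+\sqrt{dt\bar n}.$$
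By Helly's theorem, along a subsequence $m_n$ converges strongly in $L^2(e^{-\alpha t}dt)$, while $a_n$ converges weakly to some $a$ with $|a|\le R$. Therefore
$$\Phi(a,\pi_n)-\Phi(a_n,\pi_n)=\int_0^\infty e^{-\alpha t}\Big(2(a_n-a)\cdot m_n+\frac{|a|^2-|a_n|^2}{\theta}\Big)dt$$
has nonpositive upper limit. So $a$, together with an optimal policy for it, minimizes $\Phi$.

At any minimizer the policy is optimal for $a$, and $a(t)$ is the projection of $\theta m(t)$ onto the ball of radius $R$. In particular $|a|\le\theta|m|$. Compare with the pair that, from time $s$ on, uses the target $0$ and a single impulse to $0$. This bounds $\Phi_s$ uniformly in $s$ and $R$. Hence (2) holds with $\bar a$ independent of $R$, and Lemma 11 gives $|m|\le R_0$. For $R>R_0$ we conclude that $a=\theta m$. □

Theorem 9 does not follow from the potential structure, since that structure persists under a drift and convergence does not.

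**Theorem 14.** *Fix $d,\alpha,k_1$ and $\theta\in(0,1)$. There are $b_0,c>0$ such that, whenever $|b|\ge b_0$, every $\nu$ with finite mean admits a bounded deterministic equilibrium with*
$$\sup_{t\ge s}|m(t)-x|\ge c|b|^{1/3}\qquad\text{for all }s\ge0,\ x\in\mathbb R^d .$$

*Proof.* Put
$$\lambda_0=(3k_1|b|/4)^{2/3},\qquad h=\big(6k_1/((1-\theta)|b|^2)\big)^{1/3}.$$
Take the minimizer of Theorem 13, with $R\ge|b|h$ and $R$ large. The terms $o(1)$ below refer to $|b|\to\infty$ and are uniform in $s$, $x$ and $\nu$.

Consider the competitor in which all agents jump to $-bh/2$ at the times $s,s+h,s+2h,\dots$, and the target is $\theta$ times the resulting mean. Before discounting, each period contributes
$$k_1+\int_0^h\big((1-\theta)|b|^2(r-h/2)^2+dr\big)\,\mathrm dr=\tfrac32k_1+\tfrac12dh^2 .$$
Since $3k_1/(2h)=(1-\theta)^{1/3}\lambda_0$, minimality gives
$$\Phi_s\le(1+o(1))(1-\theta)^{1/3}\lambda_0/\alpha .\tag{18}$$

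We next bound from below the cost of tracking the constant target $\theta x$. Let $\psi$ be the function of $u=(y-\theta x)\cdot b/|b|$ with $\psi(-\infty)=0$ and $\psi'(u)=(\lambda_0-u^2)^+/|b|$. Then $0\le\psi\le k_1$, and almost everywhere
$$|y-\theta x|^2+|b|\psi'+\tfrac12\psi''-\alpha\psi\ge\lambda_0-\sqrt{\lambda_0}/|b|-\alpha k_1 .$$
By Dynkin's formula, every policy costs at least $(1-o(1))\lambda_0/\alpha$ for this target.

If $|m-x|\le\eta$ on $[s,\infty)$, Minkowski's inequality and (18) now give
$$\theta\eta\ge\big(1-(1-\theta)^{1/6}-o(1)\big)\sqrt{\lambda_0}.$$
This is the claim. □

Finally we return to $b=0$. The equilibria in Theorem 9 need not be unique, and the bound on $\theta$ is sharp.

**Proposition 15.** *Let $b=0$.*

*(i) Let $\nu$ be the translate of $\mu_*$ by $x_0$, with $|x_0|\ge2y_*$. If $\theta<1$ is close enough to $1$, there are at least two deterministic equilibria.*

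*(ii) If $\theta=1$ and $\nu=\mu_*$, there is a bounded sunspot equilibrium whose mean almost surely does not converge.*

*Proof.* (i) For $a=0$ every agent jumps to $0$ at once. This is an equilibrium, and it has $\Phi=\max V_*$. The target $a\equiv x_0$, with its optimal policy, has
$$\Phi=\mu_*(V_*)+\frac{(1-\theta)|x_0|^2}{\theta\alpha},$$
which is smaller when $\theta$ is near $1$. So the minimizer of Theorem 13 is a different equilibrium.

(ii) Let $a(t)$ switch between $x_0$ and $-x_0$ at the jumps of a public Poisson process of rate one. Let $\tilde V$ and $\tilde y$ be $V_*$ and $y_*$ for the discount rate $\alpha+1$. Put
$$U(x,a)=\tilde V(x-a)+\max\tilde V/\alpha .$$
Then
$$\alpha U-AU-\big(U(x,-a)-U(x,a)\big)=\big((\alpha+1)\tilde V-A\tilde V\big)(x-a)+\max\tilde V-\tilde V(x+a).$$
For large $|x_0|$ the right side equals $|x-a|^2$ when $|x-a|<\tilde y$, and is at most $|x-a|^2$ elsewhere. As in Proposition 4, it is optimal to jump to $a(t)$ whenever $|X(t)-a(t)|\ge\tilde y$. For large $|x_0|$ all agents then jump at time $0$ and at every switch. Hence $\mu_t$ is symmetric about $a(t)$, and $m=a$. □
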